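# Recovering the generalized Marshall–Olkin model from the last death

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized Marshall–Olkin model is identified, in any dimension, by the time of the first death and the list of those who die at that time. We ask what the last death reveals. For two lifetimes, we show that it identifies the three shock distributions without any parametric assumption. For three or more lifetimes it does not even identify the margins, although identification survives when the shocks act on nested groups. In the bivariate case the Kaplan–Meier estimator for left-censored data is inconsistent. We replace it with two coupled product-limit estimators, computed by a single bisection and free of tuning parameters. They are asymptotically normal at rate $\sqrt n$ under the identification condition alone. They are also efficient under an absolute continuity condition, which holds whenever the shocks have positive densities.

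**Key words:** complementary risks, dependent left censoring, identifiability, Marshall–Olkin model.

## 1 Introduction

Two lifetimes exposed to a common danger may end at the same instant. The model of Marshall and Olkin (1967) describes this with three independent shocks, by setting $T=\min(X_1,X_3)$ and $C=\min(X_2,X_3)$. In the generalized Marshall–Olkin (GMO) model of Li and Pellerey (2011), the shocks have arbitrary distributions. Escobar-Bach and Helali (2023) use it as a model of dependent censoring. They observe $\min(T,C)$ and whether $T<C$, $T>C$ or $T=C$, and they estimate the joint law with Nelson–Aalen and Kaplan–Meier estimators. This succeeds because the first death reveals the shock that caused it, a principle going back to Langberg, Proschan and Quinzi (1978). Later work allows dependent individual shocks (Fradi, Helali and Bousselmi, 2026), considers a partially activated common shock (Chen and Gui, 2026), and determines what is lost when ties are not recorded (Gueye, Helali and Wade, 2026). All of it concerns the first death.

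Some records contain only the last one. A second-to-die insurance policy produces a claim when the surviving spouse dies, and an unmonitored redundant pair of components is noticed when it stops working. One then sees $\max(T,C)$ and who died last. This is the complementary risks problem, discussed for independent and for some dependent lifetimes by Basu and Ghosh (1980). Under independence it is solved by reversing time. The GMO model is not preserved by time reversal, and the last death does not reveal its cause, since the survivor may have been killed by an individual shock or by the common one.

The closest work we know is Model II of Patilea and Rolin (2006). They observe the same time, $\min\{\max(X_1,X_2),X_3\}$, but they are told which shock was fatal. Then $X_3$ is an ordinary right-censoring variable and the model has an explicit inverse. In the autopsy model of Meilijson (1981), one is told which shocks have occurred. Neither piece of information is available here. Our problem leads to implicit coupled equations, as double censoring does (Turnbull, 1974; Gu and Zhang, 1993).

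We therefore ask whether the last death determines the GMO model. To our knowledge this has not been considered for arbitrary shock distributions. With $d$ lifetimes there are $2^d-1$ unknown distributions and $2^d-1$ observed sub-distributions, so a count of functions suggests the same answer in every dimension. We prove that the answer is yes for $d=2$ and no for every $d\ge3$. For $d=2$ we also construct an efficient estimator, whose limit law needs no smoothness and no condition on either tail.

Section 2 states the identification results and Section 3 treats estimation. Section 4 works out an example, Section 5 lists what remains open, and Section 6 contains the proofs.

## 2 Model and identifiability

Let $X_1,X_2,X_3$ be independent with values in $(0,\infty]$. Their distribution functions $F_i$ are assumed continuous throughout. Write $\overline F=1-F$ and $\Lambda_i=-\log\overline F_i$. The lifetimes $T=\min(X_1,X_3)$ and $C=\min(X_2,X_3)$ have cumulative hazards $\Lambda_T=\Lambda_1+\Lambda_3$ and $\Lambda_C=\Lambda_2+\Lambda_3$. We denote their survival functions by $u=\overline F_T$ and $v=\overline F_C$, and assume:

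**(A)** For $0<t<\infty$, $F_1(t)$ and $F_2(t)$ are positive and every $F_i(t)$ is less than one. The lifetimes $T$ and $C$ are almost surely finite.

A common bounded support, as with beta shocks, is covered by an increasing change of time.

We observe $Z=\max(T,C)$ and a type $J$, equal to $1$ if $T>C$, to $2$ if $C>T$, and to $3$ if $T=C$. Put $G_j(t)=\mathbb P(Z\le t,J=j)$ and $G=G_1+G_2+G_3$. At a given time, the probabilities that only the first individual, only the second, or both are alive are

$$p_1=F_2u=\overline G-v,\qquad p_2=F_1v=\overline G-u,\qquad p_3=\overline F_1\overline F_2\overline F_3=u+v-\overline G. \tag{2.1}$$

We have $\{C<T\}=\{X_2<T\}$ with $X_2$ independent of $T$, and a tie occurs when $X_3$ comes first. Hence

$$dG_1=p_1\,d\Lambda_T,\qquad dG_2=p_2\,d\Lambda_C,\qquad dG_3=p_3\,d\Lambda_3. \tag{2.2}$$

In particular,

$$d\Lambda_T=\frac{dG_1}{\overline G-e^{-\Lambda_C}},\qquad d\Lambda_C=\frac{dG_2}{\overline G-e^{-\Lambda_T}}. \tag{2.3}$$

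These are Nelson–Aalen relations in which each risk set depends on the other unknown margin. Both denominators vanish at the origin, and the initial condition does not in general select a unique solution. The finiteness of the lifetimes does.

**Proposition 1.** *Two GMO models that satisfy (A) and give the same law to $(Z,J)$ have the same $F_1,F_2,F_3$.*

**Remark 1.** By (2.2), condition (A) holds if and only if $G(\infty)=1$ and $0<G_j(t)<G_j(\infty)$ for $j=1,2$ and $0<t<\infty$. It is thus a property of the observed law. The whole time axis is needed: if $X_3=\infty$ and $c$ is close to one, the pairs $(F_1,F_2)$ and $(cF_1,F_2/c)$ produce the same data up to a given finite horizon.

Now consider $d$ lifetimes $T_i=\min_{R\ni i}X_R$. The shocks are independent, are indexed by the nonempty sets $R\subset\{1,\dots,d\}$, and have continuous distribution functions $F_R$. Condition **(A$_d$)** requires $F_{\{i\}}(t)>0$ and $F_R(t)<1$ for $0<t<\infty$, and finite lifetimes. We observe $Z=\max_iT_i$ and $J=\{i:T_i=Z\}$. A family of sets is *nested* if any two members are disjoint or comparable, as for persons, households and towns.

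**Corollary 1.** *Let $\mathcal R$ be a nested family containing the singletons. Among the models that satisfy (A$_d$) and have $X_R=\infty$ for $R\notin\mathcal R$, the law of $(Z,J)$ determines every $F_R$.*

The first death $Y=\min_iT_i$ needs no such restriction, since the probability that it occurs in $dt$ and involves exactly $R$ is $\mathbb P(Y>t)\,dF_R(t)/\overline F_R(t)$. For the last death, some restriction is necessary.

**Proposition 2.** *For every $d\ge3$ there are two models satisfying (A$_d$) that give the same law to $(Z,J)$ and different laws to each of $T_1,T_2,T_3$. In both, the individual shocks have positive densities on $(0,\infty)$, and the only common shocks are $X_{\{1,2\}},X_{\{1,3\}},X_{\{2,3\}}$.*

## 3 Estimation

### 3.1 Marginal distributions

We return to two lifetimes. Let $(Z_i,J_i)_{i\le n}$ be an i.i.d. sample with $n\ge2$, ordered times $Z_{(i)}$ and corresponding types $J_{(i)}$. Let $G_{j,n}$ and $G_n$ be the empirical versions of $G_j$ and $G$, and put $g_i=1-i/n$.

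For $\theta\in[-1,1]$, start from $u_0=1-\max(\theta,0)$ and $v_0=1-\max(-\theta,0)$. For $i=1,\dots,n-1$, set

$$
\begin{aligned}
u_i&=\min\Big\{g_i,\ u_{i-1}\Big(1-\frac{\mathbf 1\{J_{(i)}=1\}}{1\vee n(g_{i-1}-v_{i-1})}\Big)\Big\},\\
v_i&=\min\Big\{g_i,\ v_{i-1}\Big(1-\frac{\mathbf 1\{J_{(i)}=2\}}{1\vee n(g_{i-1}-u_{i-1})}\Big)\Big\}.
\end{aligned}\tag{3.1}
$$

This is the product-limit form of (2.3), subject to $u,v\le\overline G$. We choose $\theta$ so that the two curves run out together.

**Lemma 1.** *The difference $u_{n-1}-v_{n-1}$ is continuous and nonincreasing in $\theta$, and has a zero. At any zero, $0<u_i,v_i\le g_i\le u_i+v_i$ for $i\le n-1$. Moreover, if $J_{(i)}=1$ with $i\le n-1$, then $\rho=1/\{n(g_{i-1}-v_{i-1})\}$ lies in $(0,1)$, and*

$$v_i=v_{i-1},\qquad u_i=(1-\rho)u_{i-1}\le u_{i-1}-1/n.$$

*The symmetric statement holds for type 2.*

Take the smallest zero. Define $(\hat u,\hat v)=(u_i,v_i)$ on $[Z_{(i)},Z_{(i+1)})$, with $Z_{(0)}=0$, and $\hat u=\hat v=0$ from $Z_{(n)}$ on. Our estimators are $F_{T,n}=1-\hat u$ and $F_{C,n}=1-\hat v$.

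**Remark 2.** In a sample without simultaneous deaths, the recursion preserves $(1-u_i)(1-v_i)=i/n$. Before $Z_{(n)}$, the estimator $F_{T,n}$ is then the time-reversed Kaplan–Meier estimator multiplied by $(1-1/n)^{\pm1/2}$.

The limit law is described through the measures

$$dM_1=\frac{v}{p_1}\,d\Lambda_T,\qquad dM_2=\frac{u}{p_2}\,d\Lambda_C$$

on $(0,\infty)$. The next lemma adapts the classical construction of a Green function from a decreasing and an increasing solution (Itô and McKean, 1965).

**Lemma 2.** *Under (A), there are positive continuous functions $a_1,a_2,b_1,b_2$ on $(0,\infty)$ with*

$$da_1=-a_2\,dM_1,\quad da_2=-a_1\,dM_2,\quad db_1=b_2\,dM_1,\quad db_2=b_1\,dM_2,$$

*and $a_1b_2+a_2b_1=1$. Both $a_1$ and $a_2$ tend to $\infty$ at zero and to $0$ at infinity. The functions $ub_1$ and $vb_2$ are bounded away from zero on $[1,\infty)$.*

To one observation $(Z,J)$ we attach the centred random measures

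$$
\begin{aligned}
dN_1(r)&=p_1(r)^{-1}\big[d\mathbf 1\{Z\le r,J=1\}-(\mathbf 1\{Z>r\}-v(r))\,d\Lambda_T(r)\big],\\
dN_2(r)&=p_2(r)^{-1}\big[d\mathbf 1\{Z\le r,J=2\}-(\mathbf 1\{Z>r\}-u(r))\,d\Lambda_C(r)\big],
\end{aligned}
$$

and the variables

$$\phi_t=\int_0^t(b_2\,dN_1+b_1\,dN_2),\qquad \chi_t=\int_t^\infty(a_2\,dN_1-a_1\,dN_2), \tag{3.2}$$

$$\psi_{T,t}=u(t)\{a_1(t)\phi_t-b_1(t)\chi_t\},\qquad \psi_{C,t}=v(t)\{a_2(t)\phi_t+b_2(t)\chi_t\}.$$

**Proposition 3.** *Assume (A). The improper integrals (3.2) converge in $L^2$. Uniformly for $t$ in any compact interval $I\subset(0,\infty)$,*

$$\sqrt n\,\{F_{T,n}(t)-F_T(t)\}=\frac1{\sqrt n}\sum_{i=1}^n\psi_{T,t}(Z_i,J_i)+o_{\mathbb P}(1),$$

*and likewise for $C$. The process $\sqrt n\,(F_{T,n}-F_T,\ F_{C,n}-F_C,\ G_n-G)$ converges weakly in $\ell^\infty(I)^3$ to a continuous centred Gaussian process. Both marginal estimators are uniformly consistent in probability on $[0,\infty)$.*

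The three shocks need not be comparable at either end. For instance, nearly all early deaths may be simultaneous, or one lifetime may have a much lighter tail than the other.

**Proposition 4.** *Assume (A), $d\Lambda_3\ll d\Lambda_1$ and $d\Lambda_3\ll d\Lambda_2$. Then the scores of the model are dense among the centred square-integrable functions of $(Z,J)$. For every $t>0$, the pair $(F_{T,n}(t),F_{C,n}(t))$ is regular and asymptotically efficient.*

### 3.2 Joint distribution and Kendall's tau

The joint survival function $\widetilde P(t,s)=\mathbb P(T>t,C>s)$ equals $p_3(t)v(s)/v(t)$ if $t\le s$, and $p_3(s)u(t)/u(s)$ if $t\ge s$. Let $\widetilde P_n$ be obtained by substituting $\hat u$, $\hat v$ and $\hat p_3=\hat u+\hat v-\overline G_n$, with $0/0=0$.

For strictly increasing hazards, Proposition 2 of Escobar-Bach and Helali (2023) expresses Kendall's tau as twice the integral of $p_3$ against the sub-distribution of tied first deaths. A tied first death is also a last death, so $\tau=2\int p_3\,dG_3$. We set $\tau_n=2\int\hat p_3\,dG_{3,n}$.

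**Corollary 2.** *Under (A), $\sqrt n(\widetilde P_n-\widetilde P)$ converges weakly in $\ell^\infty(I^2)$ to a centred Gaussian process, and $\tau_n\to2\int p_3\,dG_3$ in probability.*

## 4 An example

One might treat $T$ as left-censored by $C$ and use the time-reversed Kaplan–Meier estimator, counting ties as events. Its limit is

$$F^{\rm KM}(t)=\exp\Big(-\int_t^\infty\frac{dG_1+dG_3}{G}\Big).$$

Here $dG_1+dG_3=dF_T-v\,dF_1$ and $G=F_T-vF_1$. So $F^{\rm KM}=F_T$ exactly when $F_1/F_T$ is constant. If $X_1$ is finite, this forces $X_3=\infty$. The consistency of Kaplan–Meier in the GMO model is therefore special to the first death.

Take three standard exponential shocks and put $z=e^{-t}$. Then $F_T=(1-z)(1+z)$, whereas partial fractions give

$$F^{\rm KM}=(1-z)\exp\int_0^z\frac{dr}{1+r-r^2}.$$

As $t\to0$, the ratio $F^{\rm KM}/F_T$ tends to $\frac12\{(1+\sqrt5)/2\}^{4/\sqrt5}\approx1.18$. In the same model $F_{T,n}$ is efficient, and its influence function is explicit, with

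$$b_1=b_2=(e^t-1)^2,\qquad a_1=a_2=\tfrac12(e^t-1)^{-2}.$$

## 5 Conclusion

For a couple, the last death determines the GMO model and allows estimation at the same rate as the first death. From three lifetimes on, the first death still determines the model and the last one does not.

Several questions remain. We have not classified all families of shocks; for three lifetimes, the undecided case has exactly two of the three pair shocks. We have not derived the limit law of $\tau_n$, and $\widetilde P_n$ need not be a proper survival function in finite samples. No simulation study is reported.

## 6 Proofs

We use one elementary fact twice. If $f,g$ are continuous and locally of bounded variation, then $d\min(f,g)=\mathbf 1_{f\le g}\,df+\mathbf 1_{f>g}\,dg$. Hence

$$df\ge(g-f)\,d\Lambda_T\ \text{ and }\ dg\ge(f-g)\,d\Lambda_C\quad\Longrightarrow\quad\min(f,g)\text{ is nondecreasing}. \tag{6.1}$$

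### Proof of Proposition 1

Mark the second model with a star, and put $\alpha=u-u^*$ and $\beta=v-v^*$. By (2.1), $F_2^*u^*=F_2u+\beta$. Thus $dF_T^*=dG_1/F_2^*=(u^*-\beta/F_2^*)\,d\Lambda_T$. With the symmetric identity, this gives on $(0,\infty)$

$$d\alpha=-(\alpha+\beta/F_2^*)\,d\Lambda_T,\qquad d\beta=-(\beta+\alpha/F_1^*)\,d\Lambda_C. \tag{6.2}$$

Consequently

$$d\Big(\frac{\alpha\beta}{uv}\Big)=-\frac{\beta^2}{uvF_2^*}\,d\Lambda_T-\frac{\alpha^2}{uvF_1^*}\,d\Lambda_C. \tag{6.3}$$

The function $\alpha\beta/(uv)$ starts at zero and is nonincreasing. Suppose it is negative at some $t$. It then stays negative, so by symmetry we may assume $\alpha>0>\beta$ on $[t,\infty)$. Since $F_i^*\le1$, (6.2) and (6.1) show that $\min(\alpha,-\beta)$ is nondecreasing there. This is impossible, because $\alpha$ and $\beta$ vanish at infinity.

So $\alpha\beta\equiv0$, and (6.3) gives $\beta=0$ almost everywhere for $d\Lambda_T$. By (6.2), $\alpha/u$ is constant, hence zero. Likewise $\beta\equiv0$. Finally (2.1) yields $F_1=p_2/v$, $F_2=p_1/u$ and $\overline F_3=uv/p_3$. ∎

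### Proof of Corollary 1

We use induction on $d$, the case $d=1$ being trivial. Let $X_0$ be the shock that hits everyone, and let $B$ be maximal among the members of $\mathcal R$ other than $\{1,\dots,d\}$. Every shock other than $X_0$ acts within $B$ or within its complement. Let $Z'$ and $Z''$ be the last death times of these two groups when $X_0$ is removed.

The actual last death times of the groups are $Z_B=\min(Z',X_0)$ and $\min(Z'',X_0)$. They form a bivariate model satisfying (A), whose data are a function of $(Z,J)$. By Proposition 1, the laws of $Z'$, $Z''$ and $X_0$ are identified.

Let $J_B$ be the set of those who die last within $B$. For $S\subset B$ we have $\{J=S\}=\{J_B=S,\ Z''<Z_B\}$, and $Z''$ is independent of $(Z_B,J_B)$. Hence

$$\mathbb P(Z\in dt,J=S)=\mathbb P(Z''\le t)\,\mathbb P(Z_B\in dt,J_B=S),$$

which identifies the law of $(Z_B,J_B)$. The lifetimes in $B$ follow a nested model whose top shock is $\min(X_B,X_0)$. The induction hypothesis identifies its hazards, and subtracting the hazard of $X_0$ gives that of $X_B$. The complement is treated in the same way. ∎

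### Proof of Proposition 2

Adding the same independent lifetimes to both models preserves equality of the observed laws, so we take $d=3$. We work on the time interval $[0,3)$, which can be mapped smoothly onto $[0,\infty)$.

Let $x$ be the distribution function of $X_{\{1\}}$, $y$ that of $X_{\{2\}}$ and $X_{\{3\}}$, $w$ that of $X_{\{1,2\}}$ and $X_{\{1,3\}}$, and $m$ that of $X_{\{2,3\}}$. The distribution functions of $T_1$ and $T_2$ are

$$k=1-(1-x)(1-w)^2,\qquad r=1-(1-y)(1-w)(1-m).$$

Put

$$
\begin{aligned}
q_1&=m+(1-m)y^2, & q_3&=y(1-x)(1-y)(1-w)(1-m),\\
q_2&=w+(1-w)xy, & q_4&=x(1-y)^2(1-w)^2.
\end{aligned}
$$

As in (2.2), the measure $\mathbb P(Z\in dt,J=S)$ equals

$$q_1\,dk,\qquad q_2\,dr,\qquad q_3\,dw,\qquad q_4\,dm \tag{6.4}$$

for $S=\{1\}$, for $S=\{2\}$ or $\{3\}$, for $S=\{1,2\}$ or $\{1,3\}$, and for $S=\{2,3\}$, respectively. The sum of these six measures is the differential of the polynomial

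$$\Gamma=(1-w)^2xq_1+2w(1-w)\{m+(1-m)y\}+w^2.$$

*Step 1: a companion path.* Fix a small $\epsilon>0$. Let $\Omega$ be the convex set of continuous, piecewise linear, coordinatewise nondecreasing paths $\omega=(x,y,w,m)$ on $[0,3]$ such that:

- $\omega(t)=(\epsilon^2t,\epsilon t,0,0)$ on $[0,1]$;
- all coordinates are at most $1/2$ at time 2;
- $w$ and $m$ are constant on $[2,3]$, and $x(3)=y(3)=1$.

Call $\omega$ *strict* if all four coordinates have positive slopes on $[1,2]$, and $x,y$ have positive slopes on $[2,3]$.

For $c$ near one, we define a path $\omega^*$ with the same measures (6.4). On $[0,1]$ take $\omega^*=(c^2x,y/c,0,0)$. On $[1,2]$ solve the four equations $q_1^*dk^*=q_1dk,\dots,q_4^*dm^*=q_4dm$. On $[2,3]$ keep $w^*,m^*$ constant and solve the first two.

These ordinary differential equations are regular near $\omega$, including at time 3. Indeed, the $q_j$ involved are positive, and $(x,y,w,m)\mapsto(k,r,w,m)$ has a nonzero Jacobian. For now $\omega^*$ need not be monotone or stay in the unit cube.

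At $c=1$ we have $\omega^*=\omega$. When $\omega$ ranges over a segment of $\Omega$, the path $\omega^*$, its slopes and $\partial_c\omega^*$ depend continuously on $(c,\omega)$, uniformly in time. Also $\Gamma(\omega^*)=\Gamma(\omega)$ throughout. Define

$$D(c,\omega)=k^*(3)-1.$$

If $w=m\equiv0$, then $\omega^*=(c^2x,y/c,0,0)$ everywhere, so $\partial_cD(1,\omega)=2$.

*Step 2: a path with $\partial_cD(1,\omega)<0$.* A dot denotes the derivative of a starred quantity with respect to $c$ at $c=1$. On $[1,2]$,

$$d\dot k=-\frac{\dot q_1}{q_1}dk,\quad d\dot r=-\frac{\dot q_2}{q_2}dr,\quad d\dot w=-\frac{\dot q_3}{q_3}dw,\quad d\dot m=-\frac{\dot q_4}{q_4}dm. \tag{6.5}$$

We raise one coordinate of $\omega$ at a time: first $w$, then $m$, then $w$ again, to the values in the table below. During these moves, measure $x,w,k$ and their dotted versions in units of $\epsilon^2$, and $y,m,r$ and theirs in units of $\epsilon$.

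As $\epsilon\to0$, the change of variables becomes $k=x+2w$, $r=y+m$. The ratios $\dot q_2/q_2$, $\dot q_3/q_3$ and $\dot q_4/q_4$ become $\dot w/w$, $\dot y/y$ and $\dot x/x$. The ratio $\dot q_1/q_1$ equals $2\dot y/y$ in the first move, where $m=\dot m=0$, and becomes $\dot m/m$ in the third. While $w$ moves, the coefficients of the equation for $\dot r$ are $O(\epsilon/(w+\epsilon))\,dw$, whose integral tends to zero.

Thus the coefficients of the linear system (6.5) converge in $L^1$, and its solutions converge. The limiting equations integrate as follows.

| Move | Nonzero limiting equations | $(x,y,w,m)$ at the end | $(\dot x,\dot y,\dot w,\dot m)$ at the end |
|---|---|---|---|
| time 1 | | $(1,1,0,0)$ | $(2,-1,0,0)$ |
| raise $w$ | $d\dot w=dw,\ d\dot k=2\,dk$ | $(1,1,1,0)$ | $(4,-1,1,0)$ |
| raise $m$ | $d\dot m=-4\,dm,\ d\dot r=-dr$ | $(1,1,1,1)$ | $(4,2,1,-4)$ |
| raise $w$ | $d\dot w=-2\,dw,\ d\dot k=4\,dk$ | $(1,1,2,1)$ | $(16,2,-1,-4)$ |

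Return to the original units, and finish the interval $[1,2]$ by raising $y$ to $1/16$. This leaves $\dot x,\dot w,\dot m$ unchanged. At time 2, the identity $\epsilon^{-2}\dot\Gamma=0$ reads

$$16y^2-2y+o(1)+\{2y+4+o(1)\}\,\dot y=0,$$

so $\dot y(2)\to1/66$.

On $[2,3]$, raise $x$ to one and then $y$ to one. While $x$ moves, $q_1$ and $q_1^*$ are constant. While $y$ moves, $k^*$ is constant. Hence

$$\partial_cD(1,\omega)=\dot k(2)-\{1-k(2)\}\frac{\dot q_1(2)}{q_1(2)}\longrightarrow-\frac{2/66}{1/16}=-\frac{16}{33}.$$

Fix $\epsilon$ so small that this derivative is negative.

*Step 3: an exact coincidence.* Mix each of the two paths above with a small proportion of a strict path. This gives strict paths $\omega_0,\omega_1$ with $\partial_cD(1,\omega_0)>0>\partial_cD(1,\omega_1)$. Since $D(1,\cdot)=0$, we can choose $c>1$ so close to one that $D(c,\omega_0)>0>D(c,\omega_1)$. By compactness, we can also ensure that for every $\omega$ on the segment $[\omega_0,\omega_1]$, the slopes of $\omega^*$ are positive wherever those of $\omega$ are.

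Some $\omega$ on this segment has $D(c,\omega)=0$, that is, $x^*(3)=1$. When $x=1$, the polynomial $\Gamma$ is strictly increasing in $y>0$ and equals one at $y=1$. Since $\Gamma(\omega^*(3))=1$, we get $y^*(3)=1$.

Both $\omega$ and $\omega^*$ therefore define models satisfying (A$_3$), with the same measures (6.4). On $(0,1]$ their margins satisfy $k^*=c^2k$ and $r^*=r/c$. ∎

### Proof of Lemma 1

The update (3.1) is continuous. The value $u_i$ is nondecreasing in $u_{i-1}$ and nonincreasing in $v_{i-1}$, and symmetrically for $v_i$. As in a planar competitive system (Smith, 1995), it follows that

$$\text{the inequalities } u_i\le u_i',\ v_i\ge v_i' \text{ between two runs persist once they hold.} \tag{6.6}$$

This gives the monotonicity in $\theta$.

The inequality $u_i+v_i\ge g_i$ holds for $i=0$ and is clearly preserved at a tie. Consider type 1. If $v_{i-1}\ge g_i$, then $v_i=g_i$. Otherwise $p=g_{i-1}-v_{i-1}>1/n$ and $u_{i-1}\ge p$, so

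$$u_{i-1}\Big(1-\frac1{np}\Big)\ge p-\frac1n=g_i-v_i.$$

Type 2 is symmetric.

For $\theta=1$ we have $u_{n-1}=0$ and hence $v_{n-1}=1/n$. For $\theta=-1$ the roles are exchanged, so a zero exists. At a zero, $u_{n-1}=v_{n-1}\ge1/(2n)$, so all $u_i,v_i$ are positive. At an observation of type 1 this forces $np>1$, whence $v_i=v_{i-1}$. Finally $\rho u_{i-1}\ge\rho p=1/n$, so the minimum defining $u_i$ is attained by its second term. ∎

### Proof of Lemma 2

Solve the equations for $(a_1,a_2)$ backwards from the value $(1,1)$ at a time $t_k\to\infty$, and normalize so that $a_1(1)+a_2(1)=1$. A subsequence converges to a nonzero, nonnegative, nonincreasing solution on $(0,\infty)$.

If $a_1(t)=0$, then $a_1$ vanishes on $[t,\infty)$ and $a_2$ is a nonzero constant there. This contradicts $M_1(t,\infty)>0$. So $a_1$ is positive, and so is $a_2$.

We obtain $(b_1,b_2)$ in the same way, solving forwards from times tending to zero and using $M_j(0,t]>0$. The differential of $a_1b_2+a_2b_1$ vanishes, so this function can be normalized to one.

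On $(0,1]$ we have $dM_1\ge v(1)\,dF_1/F_2$ and $dM_2\ge u(1)\,dF_2/F_1$. Thus $M_1(0,r]\ge v(1)F_1(r)/F_2(r)$, and

$$\int_0^1M_1(0,r]\,dM_2(r)\ge u(1)v(1)\int_0^1\frac{dF_2}{F_2}=\infty. \tag{6.7}$$

Since $a_1(s)\ge a_1(1)\int_s^1M_2(r,1]\,dM_1(r)$, Fubini's theorem gives $a_1(0+)=\infty$. The same holds for $a_2$.

Finally, $d(ub_1)=(vb_2/F_2-ub_1)\,d\Lambda_T$, and symmetrically for $vb_2$. By (6.1), $\min(ub_1,vb_2)$ is nondecreasing. So $b_1,b_2\to\infty$ at infinity, while $a_1\le1/b_2$ and $a_2\le1/b_1$. ∎

### Proof of Proposition 3

The recursion is singular at both ends of the time axis, and we linearize it only in between. Steps 1 and 2 replace linearization at the ends by sample versions of the two sign arguments in Proposition 1.

Put $\alpha=u-\hat u$, $\beta=v-\hat v$, $\gamma_j=G_{j,n}-G_j$ and $\gamma=G_n-G$. Put also

$$\hat p_1=\overline G_n-\hat v=p_1+\beta-\gamma,\qquad \hat p_2=\overline G_n-\hat u=p_2+\alpha-\gamma.$$

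Let $\mu^+=\min(|\alpha|,|\beta|)\mathbf 1_{\alpha\beta>0}$ and $\mu^-=\min(|\alpha|,|\beta|)\mathbf 1_{\alpha\beta<0}$. The letter $K$ denotes constants that do not depend on $n$.

We use the following maximal inequality, where $\mathbb P_n$ is the empirical measure. If a measurable class of functions is totally ordered pointwise and has envelope $H$, then

$$\mathbb E\sup_f|(\mathbb P_n-\mathbb P)f|\le K(\mathbb EH^2/n)^{1/2}, \tag{6.8}$$

with $K$ universal. This follows from Theorems 2.6.7 and 2.14.1 of van der Vaart and Wellner (1996), since the subgraphs are nested.

*Step 1: errors of the same sign.* For every $t_0$ there is $K$ such that

$$\limsup_n\mathbb P\{\sqrt n\,\mu^+(t)>x\}\le K/x\qquad(0<t\le t_0,\ x>0). \tag{6.9}$$

Let $h=x/(4\sqrt n)$, with $n$ so large that $h\le1/4$, and let $\delta=h\min\{u(t_0),v(t_0)\}/4$. By (6.8) we may work on the event $\|\gamma\|_\infty\le\delta$, which implies $Z_{(n)}>t_0$.

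Put $\ell_1=\log(u/\hat u)$ and $\ell_2=\log(v/\hat v)$. These functions jump only upwards, are nonincreasing between observations, and satisfy $\min(\ell_1,\ell_2)(0)=0$. On $[0,t_0]$,

$$\ell_2\ge h\ \Rightarrow\ \hat p_1\ge p_1+\delta,\qquad \ell_2\le-h\ \Rightarrow\ 0\le\hat p_1\le p_1-2\delta,$$

and symmetrically. If $\sqrt n\mu^+(t)>x$, then $\ell_1(t)$ and $\ell_2(t)$ are both above $2h$ or both below $-2h$.

In the first case, let $s=\sup\{r\le t:\min(\ell_1,\ell_2)(r)\le h\}$. Both functions are at least $h$ on $[s,t]$, and we may assume $\ell_1(s-)\le h$. Since $\hat p_2>0$ on $[s,t]$, ties there do not change $\hat u$. An observation of type 1 at $r$ raises $\ell_1$ by $\log\{1+1/(n\hat p_1(r))\}$. With $f=1/(p_1+\delta)$, we get

$$h<\int_{[s,t]}f\,dG_{1,n}-\int_s^td\Lambda_T=\int_{[s,t]}f\,d\gamma_1-\delta\int_s^tf\,d\Lambda_T.$$

In the second case, let $s=\sup\{r\le t:\max(\ell_1,\ell_2)(r)\ge-h\}$. Both functions are below $-h$ on $(s,t]$, and we may assume $\ell_1(s)\ge-h$. An observation of type 1 at $r$ raises $\ell_1$ by at least $1/(n\hat p_1(r-))$. With $f=\mathbf 1\{p_1\ge2\delta\}/(p_1-\delta)$, we get

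$$-h>\int_{(s,t]}f\,d\gamma_1+\delta\int_s^tf\,d\Lambda_T.$$

Set $S(s)=1+\int_s^tf\,d\Lambda_T$. In both cases $f$ is deterministic, $\int_s^tf^2dG_1\le2S(s)$, and the integral against $\gamma_1$ exceeds $\delta S(s)$ in absolute value. By (6.8), the probability that this happens for some $s$ with $2^k\le S(s)<2^{k+1}$ is at most $K2^{-k/2}/(\delta\sqrt n)$. Summing over $k\ge0$ proves (6.9).

*Step 2: errors of opposite signs.* There is $K$ such that

$$\limsup_n\mathbb P\{\sqrt n\,\mu^-(t)>x\}\le K\,\overline G(t)^{1/4}/x\qquad(t\ge1,\ x>0). \tag{6.10}$$

Let $\lambda=\min\{F_1(1),F_2(1)\}$. For $s\ge1$ define

$$\tilde u(s)=\int_{(s,\infty)}\frac{dG_{1,n}}{F_2},\qquad \tilde v(s)=\int_{(s,\infty)}\frac{dG_{2,n}}{F_1},$$

$$E_1=F_2\tilde u+\tilde v-\overline G_n,\qquad E_2=F_1\tilde v+\tilde u-\overline G_n.$$

The means of $\tilde u,\tilde v,E_1,E_2$ are $u,v,0,0$. The variable $E_1(s)$ is the sample mean of

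$$\mathbf 1_{Z>s}\Big[-\Big(1-\frac{F_2(s)}{F_2(Z)}\Big)\mathbf 1_{J=1}+\frac{\overline F_1(Z)}{F_1(Z)}\mathbf 1_{J=2}-\mathbf 1_{J=3}\Big].$$

Up to sign, each of the three terms is nonnegative and nonincreasing in $s$. Each has second moment at most $\lambda^{-2}p_3(s)$, because $p_3=\overline F_2u=\overline F_1v$. The same holds for $E_2$.

Let $R_n$ be the smallest number such that, on $[1,\infty)$,

$$|E_1|,|E_2|\le R_np_3^{1/4},\qquad |\tilde u-u|,|\tilde v-v|\le R_n\overline G^{1/4}.$$

Applying (6.8) on the dyadic level sets of $p_3$ and of $\overline G$, and summing, gives $\mathbb ER_n\le K/\sqrt n$.

Work on the event $\{\overline G_n(t)\le2\overline G(t),\ Z_{(n-1)}>t\}$, whose probability tends to one. Put $\sigma=R_n\overline G(t)^{1/4}+1/n$. On $[t,Z_{(n-1)}]$ define

$$e=R_np_3^{1/4},\qquad A=F_2(\tilde u-\hat u)+e,\qquad B=\hat v-\tilde v,\qquad L=\min(A,B).$$

As long as $L\ge4\sigma/\lambda$, we have $\tilde u>\hat u$ and $\hat v\ge v\ge p_3$, and $L$ evolves as follows, with $\rho$ as in Lemma 1.

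- Between observations, $L$ decreases by no more than $e$ does.
- At type 1, $B$ is unchanged and $\Delta A=\rho(B-A+E_1+e)$, in terms of left limits. So $L$ does not decrease.
- At type 2, $A$ is unchanged and $\Delta B=\rho\{(\tilde u-\hat u-E_2)/F_1-B\}\ge\rho(A-2e-B)$. So $L$ decreases by at most $2\rho e$.
- At a tie, $A$ does not decrease. If $B$ changes, then afterwards $\hat v=\overline G_n$, so $B=A-e-E_1+F_2\hat u$. Every later observation of type 1 before $Z_{(n)}$ lowers $\hat u$ by at least $1/n$. Hence $\hat u\ge F_2\tilde u-1/n\ge A-\sigma$. This gives $B\ge A$, so $L$ does not decrease.

At type 2, the inequality $\rho\le4\{1-(1-\rho)^{1/4}\}$ shows that $\rho e$ is at most $4R_n$ times the decrease of $\hat v^{1/4}$. The total decrease of $L$, up to and including its first passage below $4\sigma/\lambda$, is therefore at most

$$e(t)+8R_n\hat v(t)^{1/4}\le11\sigma.$$

Such a passage must occur, since $L\le\hat v\le1/n$ at $Z_{(n-1)}$. Hence $L(t)\le(11+4/\lambda)\sigma$, which implies $\min(\alpha,-\beta)(t)\le K\sigma$. Symmetry and Markov's inequality give (6.10).

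*Step 3: linearization on a compact interval.* The sample means of $N_1$ and $N_2$ are

$$dN_{1,n}=\frac{d\gamma_1+\gamma\,d\Lambda_T}{p_1},\qquad dN_{2,n}=\frac{d\gamma_2+\gamma\,d\Lambda_C}{p_2}.$$

Fix $0<s<t$. Run (3.1) over the observations in $(s,t]$ from any, possibly random, state whose errors $\alpha(s),\beta(s)$ are $O_{\mathbb P}(n^{-1/2})$. We claim that, uniformly on $[s,t]$, the pair $(\alpha/u,\beta/v)$ is within $o_{\mathbb P}(n^{-1/2})$ of the solution of

$$d\xi=-\eta\,dM_1+dN_{1,n},\qquad d\eta=-\xi\,dM_2+dN_{2,n} \tag{6.11}$$

with the same value at $s$.

Let $2c$ be the minimum of $p_1$ and $p_2$ on $[s,t]$, and let $n>1/c$. Up to and including the first time at which some $\hat p_j$ falls below $c$, no truncation in (3.1) is active. With $d\hat\Lambda_T=dG_{1,n}/\hat p_{1-}$, where the minus sign denotes left limits, we then have exactly

$$d\alpha=\frac{d\gamma_1}{F_2}-\Big(\alpha+\frac{\beta-\gamma}{F_2}\Big)_-d\hat\Lambda_T, \tag{6.12}$$

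and symmetrically for $\beta$. Until that time the estimated hazard measures have mass at most $1/c$, so Gronwall's inequality bounds $|\alpha|+|\beta|$ uniformly by $O_{\mathbb P}(n^{-1/2})$. With probability tending to one, no $\hat p_j$ therefore falls below $c$ on $[s,t]$. It follows that $\hat\Lambda_T(s,\cdot]\to\Lambda_T(s,\cdot]$ uniformly in probability.

By (6.12), $\sqrt n$ times the integrand is the sum of two processes. One has supremum and total variation $O_{\mathbb P}(1)$, and the other converges weakly to a continuous limit. Their integrals against $\hat\Lambda_T-\Lambda_T$ tend to zero uniformly in probability, the first by integration by parts and the second by approximation with step functions.

We may thus replace $\hat\Lambda_T$ by $\Lambda_T$ in (6.12), and likewise for $C$, at a cost $o_{\mathbb P}(n^{-1/2})$. The resulting equations are (6.11) written for $(u\xi,v\eta)$. A second use of Gronwall's inequality proves the claim.

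*Step 4: the rate.* Fix $s>0$, and choose $t>\max(s,1)$ such that both $M_j$ charge $(s,t]$. The transition matrix of the homogeneous part of (6.11), from $s$ to $t$, has positive diagonal entries and negative off-diagonal entries.

Let $y>x>0$ and suppose that $\sqrt n\alpha(s)>y$. By (6.9), the event that also $\sqrt n\beta(s)>x$ has limiting probability at most $K/x$. Otherwise, compare our estimator with the run restarted at $s$ with errors $(y,x)/\sqrt n$. By (6.6) and Step 3,

$$\sqrt n\min(\alpha,-\beta)(t)\ge c'y-Kx-U_n-o_{\mathbb P}(1),$$

where $c'>0$ and $U_n=O_{\mathbb P}(1)$ do not depend on $x$ or $y$. By (6.10), this event has small limiting probability when $y$ is large.

Let $y\to\infty$ and then $x\to\infty$. The other sign and the other coordinate are symmetric. Hence $\alpha(s)$ and $\beta(s)$ are $O_{\mathbb P}(n^{-1/2})$, and Step 3 applies to the estimator itself.

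*Step 5: the boundary terms.* Put $V=b_2\alpha/u+b_1\beta/v$ and $W=a_2\alpha/u-a_1\beta/v$, so that

$$\alpha=u(a_1V+b_1W),\qquad\beta=v(a_2V-b_2W). \tag{6.13}$$

By Step 3 and Lemma 2, locally uniformly and up to $o_{\mathbb P}(n^{-1/2})$,

$$V(t)-V(s)=\int_s^t(b_2\,dN_{1,n}+b_1\,dN_{2,n}),\qquad W(t)-W(s)=\int_s^t(a_2\,dN_{1,n}-a_1\,dN_{2,n}). \tag{6.14}$$

We show that, for every $x>0$,

$$\lim_{s\to0}\limsup_n\mathbb P\{\sqrt n|V(s)|>x\}=0,\qquad\lim_{t\to\infty}\limsup_n\mathbb P\{\sqrt n|W(t)|>x\}=0. \tag{6.15}$$

We have $\min(\alpha,\beta)\le\mu^+$ and $\max(\alpha,\beta)\ge-\mu^+$. Since $a_1b_2,a_2b_1\le1$, (6.13) gives, at any $s\le1$,

$$|V|\le\frac{K\mu^+}{\min(a_1,a_2)}+\frac{|W|}{a_1a_2}.$$

The first term is negligible by (6.9) and Lemma 2. For the second, express $W(s)$ through $W(1)$ by (6.14). Since $d(a_1a_2)=-a_2^2\,dM_1-a_1^2\,dM_2$,

$$\sqrt n\,\mathbb E\Big|\int_s^1a_2\,dN_{1,n}\Big|\le\Big(\int_s^1\frac{a_2^2}{v}dM_1\Big)^{1/2}+\int_s^1\frac{a_2}{v}dM_1\le K\big(\sqrt{a_1a_2}+a_1\big)(s).$$

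This is $o(a_1a_2)$ as $s\to0$, and so is the symmetric term. The first limit in (6.15) follows.

Similarly, at any $t\ge1$, the lower bound on $ub_1$ and $vb_2$ gives

$$|W|\le K\mu^-+\frac{|V|}{b_1b_2}.$$

The first term is negligible by (6.10). For the second, express $V(t)$ through $V(t_1)$, with $1\le t_1<t$. We use $d(b_1b_2)=b_2^2\,dM_1+b_1^2\,dM_2$ and $\sqrt n\,\mathbb E|\gamma|\le\overline G^{1/2}$ to obtain

$$\sqrt n\,\mathbb E\Big|\int_{t_1}^tb_2\,dN_{1,n}\Big|\le\Big(\frac{b_1b_2}{v}(t)\Big)^{1/2}+\overline G(t_1)^{1/2}\,\frac{b_1}{v}(t).$$

After division by $b_1b_2(t)$, this is at most $K\{b_1(t)^{-1/2}+\overline G(t_1)^{1/2}\}$. The other integral is symmetric. Letting $t\to\infty$ and then $t_1\to\infty$ proves the second limit.

*Step 6: conclusion.* For fixed $0<s<t$, the first integral in (6.14) is a mean of bounded centred i.i.d. variables. So $\sqrt n\{V(t)-V(s)\}$ is asymptotically normal, with variance

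$$\mathbb E\Big[\Big(\int_s^t(b_2\,dN_1+b_1\,dN_2)\Big)^2\Big].$$

By (6.15), this variance tends to zero as $s,t\to0$. This is the Cauchy criterion for $\phi_t$ in $L^2$. The same argument applies to $\chi_t$.

Now (6.14) and (6.15) give $V(t)=\mathbb P_n\phi_t$ and $W(t)=-\mathbb P_n\chi_t$, uniformly on $I$ and up to $o_{\mathbb P}(n^{-1/2})$. Inserting these in (6.13) proves the expansion.

On $I$, each of $\mathbb P_n\phi_t$ and $\mathbb P_n\chi_t$ is the mean of one square-integrable variable plus a continuous linear image of $(\gamma_1,\gamma_2,\gamma_3)$. Weak convergence thus follows from Donsker's theorem. Uniform consistency follows from pointwise consistency, because the estimators are distribution functions and their limits are continuous. ∎

### Proof of Proposition 4

An asymptotically linear estimator is regular and efficient if its influence function represents the derivative of the parameter and belongs to the closed linear span of the scores (van der Vaart, 1998, Lemma 25.23). We check both conditions.

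Consider the submodels $(1+\epsilon h_i)\,d\Lambda_i$, where the $h_i$ are bounded with compact support in $(0,\infty)$. By (2.2), the likelihood ratios of $(Z,J)$ are smooth in $\epsilon$ with bounded derivatives. Let $S$ be the score, and let $\xi,\eta,\zeta$ be the derivatives of $\Lambda_T,\Lambda_C,\Lambda_3$ at $\epsilon=0$.

Differentiating (2.3) gives (6.11) with $N_{j,n}$ replaced by $\mathbb E[SN_j]$. The function $b_2\xi+b_1\eta$ vanishes near zero, and $a_2\xi-a_1\eta$ tends to zero at infinity. They therefore equal $\mathbb E[S\phi_t]$ and $-\mathbb E[S\chi_t]$. Hence the derivative $u(t)\xi(t)$ of $F_T(t)$ is $\mathbb E[S\psi_{T,t}]$, and likewise for $C$.

For density, let $\psi=\psi_J(Z)$ be centred, square integrable and orthogonal to all the scores. Define

$$L_1(t)=\int_t^\infty\psi_1\,dF_T,\qquad L_2(t)=\int_t^\infty\psi_2\,dF_C,$$

$$L_3(t)=\int_t^\infty p_3(\psi_1\,d\Lambda_T+\psi_2\,d\Lambda_C-\psi_3\,d\Lambda_3).$$

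We differentiate (2.2), using $p_1=u-p_3$, $p_2=v-p_3$ and $p_3=e^{\Lambda_3-\Lambda_T-\Lambda_C}$. Fubini's theorem gives

$$0=\mathbb E[S\psi]=\int(p_1\psi_1-L_1+L_3)\,d\xi+\int(p_2\psi_2-L_2+L_3)\,d\eta+\int(p_3\psi_3-L_3)\,d\zeta.$$

Varying $h_1$ alone shows that the first integrand vanishes almost everywhere for $d\Lambda_1$, and hence for $d\Lambda_T$ by absolute continuity. Similarly the second vanishes for $d\Lambda_C$. Varying $h_3$ then shows that the third vanishes for $d\Lambda_3$.

Put $k=L_3/p_3$, $f_1=L_1-uk$ and $f_2=L_2-vk$. The three relations become $p_j(\psi_j-k)=f_j$ for $j=1,2$, and $\psi_3=k$. Differentiation gives

$$dk=-(\psi_1-k)\,d\Lambda_T-(\psi_2-k)\,d\Lambda_C,\qquad df_1=f_2\,dM_2,\qquad df_2=f_1\,dM_1. \tag{6.16}$$

In particular, $d(f_1f_2)=f_1^2\,dM_1+f_2^2\,dM_2$.

At infinity, the Cauchy–Schwarz inequality gives $L_1=o(\sqrt u)$, $L_2=o(\sqrt v)$ and $L_3=o(\sqrt{p_3})$. Since $uv\le p_3$, it follows that $f_1f_2\to0$. So $f_1f_2\le0$ everywhere.

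Suppose that $f_1f_2(t)<0$ for some $t$. Then $f_1$ and $f_2$ keep opposite signs on $(0,t]$. By (6.16), for some $c>0$,

$$|f_1(s)|+|f_2(s)|\ge c\,M(s),\qquad\text{where } M(s)=(M_1+M_2)(s,t].$$

On the other hand, Cauchy–Schwarz bounds every $|L_j(s)|$, and hence every $|f_j(s)|$, by $K\{1+M(s)^{1/2}\}$. This is a contradiction, because (6.7) implies $M(s)\to\infty$ as $s\to0$.

Thus $f_1f_2\equiv0$, and $f_j=0$ almost everywhere for $M_j$. So $\psi=k(Z)$ almost surely, and $k$ is constant by (6.16). Being centred, $\psi$ is zero. ∎

### Proof of Corollary 2

On each of the two triangles of $I^2$, $\widetilde P$ is a smooth function of values of $u,v,\overline G$, with denominators bounded away from zero. Proposition 3 and a uniform Taylor expansion give the first claim. For the second, $|\tau_n-2\int p_3\,dG_{3,n}|\le2\|\hat p_3-p_3\|_\infty\to0$ in probability, and the law of large numbers applies to $\int p_3\,dG_{3,n}$. ∎
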